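\documentclass[11pt,reqno]{amsart}
\usepackage{amsfonts,amssymb,a4wide,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{asum}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{appli}[thm]{Application}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title[Dynamic programming for partially observed FBSDEJs]{Dynamic Programming for Markov Regime-Switching Forward-Backward Stochastic Differential Equations with Jumps and Partially Observed Noise}
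\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{93E20, 93E11, 49L20, 49L25, 60H10, 91G10}
\keywords{forward-backward stochastic differential equations, recursive utility, regime switching, partial information, dynamic programming, separation principle, viscosity solution.}

\begin{abstract}
We develop dynamic programming for the maximization of a recursive utility of a Markov regime-switching jump-diffusion when the controller observes only part of the driving noise. The coefficients are Lipschitz, the terminal reward is bounded and the control set is compact. No concavity is assumed. For generators satisfying the usual comparison condition on jumps, we prove a dynamic programming principle on unnormalized filters, provided that the observed noise has a Brownian component or infinitely many jumps. For every other observed noise we give a counterexample. When only the regime is hidden and the observation is Brownian, the value function is the unique viscosity solution of a nonlinear Mortensen equation among continuous functions that are convex and of linear growth in the filter. For a controlled hidden Markov chain with affinely independent observation drifts and a continuously differentiable Duffie--Epstein aggregator, we construct an optimal control as a feedback of a filter tilted by marginal utility.
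\end{abstract}

\maketitle

\section{Introduction}

A recursive utility, in the sense of Duffie and Epstein \cite{DE}, is the initial value of a backward stochastic differential equation (BSDE). Its maximization under partial information leads to a forward-backward system that lives in the full filtration and is steered by controls adapted to a smaller one. Such problems have been studied mainly through the stochastic maximum principle; see, e.g., \cite{OS,WW,WWX,ZS}. Menoukeu-Pamen \cite{MP} treats Markov regime-switching systems with jumps. He obtains a sufficient condition for optimality under concavity, and characterizations of critical points without it. Neither determines the optimal value of a non-concave problem.

For an expected utility, that task is carried out by dynamic programming. The unnormalized filter becomes the state, and the value function solves Mortensen's equation \cite{Mo,FP}. A modified filter does the same for exponential criteria \cite{BS}. These arguments write the criterion as an average over observation histories and optimize after each history separately. A general recursive utility is not such an average. How much a hidden state matters after one history depends on what is planned after the others. We shall see that feedbacks of the Bayesian filter need not even be nearly optimal (Remark \ref{noise}).

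This paper shows that a dynamic programming theory exists nevertheless. We assume Lipschitz coefficients, a bounded terminal reward and a compact control set, and we let the controller observe part of the driving noise. Suppose first that this part has a Brownian component or infinitely many jumps. We prove that the attainable utilities, seen as functions of the initial state, have a convex closure, whatever the shape of the generator (Theorem \ref{convex}). Under the comparison condition on jumps, this yields a dynamic programming principle on unnormalized filters (Theorem \ref{dpp}). For differentiable generators, an optimal control remains optimal at later times for the filter weighted by the forward adjoint process of \cite{MP} (Theorem \ref{bellman}). The condition on the observation is sharp for the dynamic programming principle (Theorem \ref{sharp}).

Next, suppose that only the regime is hidden and that the observation is Brownian. We characterize the value function as the unique viscosity solution, convex and of linear growth in the filter, of a scalar equation that extends Mortensen's (Theorem \ref{hjb}). This theorem holds for controlled Lipschitz systems of BSDEs in general, with controlled and possibly degenerate volatility. Finally, we prove a separation theorem, with existence of an optimal control, for a hidden chain with affinely independent observation drifts and a continuously differentiable aggregator (Theorem \ref{sep}). We do not treat delayed information, or the equation on the space of measures that corresponds to a hidden diffusion.

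The closest earlier works concern controlled systems of BSDEs. Karnam, Ma and Zhang \cite{KMZ} describe the attainable set as the zero set of an auxiliary value function, and construct a time-consistent linear criterion for linear systems. \.I\c{s}eri and Zhang \cite{IZ} characterize this set as a classical solution of a set-valued equation, and build a moving scalarization, when the set is smooth. Theorems \ref{bellman} and \ref{hjb} require no smoothness of the set. For concave aggregators, utility weights serve as state variables in the allocation problem of \cite{DUW}, and a portfolio problem under partial information is solved by duality in \cite{JS}.

Several ideas in the proofs come from elsewhere. Recursion on attainable sets is the geometric dynamic programming of \cite{ST}. That Brownian noise forces convexity is known for viable sets of BSDEs \cite{BQR}. The max-min representation of a Lipschitz nonlinearity follows \cite{ES}. The minimax passage between vectors of payoffs and beliefs comes from games with incomplete information \cite{DM,Ca}, and is used for robust control in discrete time in \cite{Os}.

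Section \ref{frame} sets up the problem. Section \ref{secdpp} contains the dynamic programming principle, and Section \ref{secvisc} the associated equation. Section \ref{secapp} applies the results to portfolio choice and to the control of a hidden Markov chain.

\section{Framework}\label{frame}

Let $W=(B,B^\circ)$ be a Brownian motion in $\R^d\times\R^{d'}$, where $d,d'\geq0$. Let $N$ be an independent Poisson random measure on $[0,T]\times\cZ$, with $\cZ$ a standard Borel space, $\sigma$-finite intensity $\mathrm{d}t\otimes\nu$ and compensated measure $\widetilde N$. The controller observes $B$ and the atoms of $N$ with marks in a Borel set $\cZ_o\subset\cZ$. We write $\cF^t_s$ for the completed $\sigma$-field generated by the increments of $(W,N)$ on $[t,s]$, and $\cE^t_s\subset\cF^t_s$ for that generated by the observed increments. The set $\cA_t$ of admissible controls consists of the $\cE^t$-predictable processes with values in a compact metric space $U$.

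The state is $S=(X,\alpha)\in\mathbb{X}:=\R^n\times\{1,\dots,D\}$. The pairs $(i,j)$, $i\neq j$, are points of $\cZ$ with masses $\lambda_{ij}\geq0$. The regime $\alpha$ jumps from $i$ to $j$ at each atom of $N$ with mark $(i,j)$ that finds it in state $i$. Given $u\in\cA_t$ and $S_t=\bx=(x,i)$, consider
\begin{align}
\mathrm{d}X_r&=b(S_r,u_r)\dd r+\sigma(S_r,u_r)\dd W_r+\int_{\cZ}\gamma(S_{r-},u_r,\zeta)\,\widetilde N(\mathrm{d}r,\mathrm{d}\zeta),\label{fwd}\\
\mathrm{d}Y_r&=-g(S_r,u_r,\Xi_r)\dd r+Z_r\dd W_r+\int_{\cZ}K_r(\zeta)\,\widetilde N(\mathrm{d}r,\mathrm{d}\zeta),\qquad Y_T=h(S_T).\label{bwd}
\end{align}
The BSDE is solved in the full filtration $\cF^t$. Here $Y$ takes values in $\R^m$, and
\[
\Xi_r:=(Y_{r-},Z_r,K_r)\in\mathbb{H}:=\R^m\times\R^{m\times(d+d')}\times L^2(\nu;\R^m).
\]
The components of $a\in\mathbb{H}$ are written $(a^y,a^z,a^k)$. A single recursive utility corresponds to $m=1$.

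\begin{asum}\label{A1}
The maps $b,\sigma$ and $\gamma$, the last with values in $L^2(\nu;\R^n)$, are continuous on $\mathbb{X}\times U$ and uniformly Lipschitz in $x$. The map $h$ is bounded and Lipschitz in $x$. The map $g$ is continuous and uniformly Lipschitz in $a\in\mathbb{H}$, the map $g(\cdot,\cdot,0)$ is bounded, and
\[
|g(x,i,u,a)-g(x',i,u,a)|\leq C(1\wedge|x-x'|)(1+|a|).
\]
\end{asum}

\begin{asum}\label{A2}
Either $d\geq1$ or $\nu(\cZ_o)=\infty$.
\end{asum}

Assumption \ref{A1} is in force throughout. It gives existence, uniqueness and the usual $L^2$ estimates for \eqref{fwd}--\eqref{bwd}; see \cite{BBP}. We fix a bounded closed convex set $\Theta$ of linear maps $\mathbb{H}\to\R^m$ such that, for all $\bx,u,a,a'$,
\begin{equation}\label{lin}
g(\bx,u,a)-g(\bx,u,a')=\theta(a-a')\quad\text{for some }\theta\in\Theta.
\end{equation}
A large ball always qualifies. The map $\theta$ in \eqref{lin} can be selected measurably, for instance as the one of least Hilbert--Schmidt norm.

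\begin{rem}\label{girs}
Suppose that the observed signal is $\mathrm{d}B=c(S,u)\dd r+\mathrm{d}\bar B$, where $\bar B$ is a Brownian motion under the physical measure and $c$ is bounded, continuous and uniformly Lipschitz in $x$. Under the reference measure $B$ is Brownian, and the generator acquires the term $z^Bc(\bx,u)$, where $z^B$ denotes the first $d$ columns of $z$. This is why Assumption \ref{A1} allows the factor $1+|a|$. Regime-dependent L\'evy measures are obtained by including in $\cZ$ one copy of the jump space for each regime.
\end{rem}

The quantity $J_t^u(\bx):=Y_t$ is deterministic. For a finite $\R^m$-valued measure $\mu$ on $\mathbb{X}$, write $\mu(\varphi)=\int\varphi\cdot\mathrm{d}\mu$. Our problem is to determine
\begin{equation}\label{value}
V(t,\mu):=\sup_{u\in\cA_t}\mu(J_t^u).
\end{equation}
For $m=1$, a probability $\mu$ is a prior on the initial state, and $\mu=\delta_{\bx}$ gives the maximal utility from $\bx$. Let $\cK_t$ be the closure of $\{J_t^u:u\in\cA_t\}$ in $C(\mathbb{X};\R^m)$ for locally uniform convergence.

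\begin{lem}\label{est}
The functions $J_t^u$ are bounded and $\frac12$-H\"older in $x$, uniformly in $(t,u)$. They depend continuously on $u$ for convergence in measure. The set $\cK_t$ is compact, and $V(t,\mu)=\max_{\varphi\in\cK_t}\mu(\varphi)$. For $s,t\leq T$ and $\varphi\in\cK_t$ there is $\varphi'\in\cK_s$ with $|\varphi-\varphi'|(x,i)\leq C(1+|x|)|t-s|^{1/2}$.
\end{lem}

\begin{proof}
For any bounded terminal value, the conditional $L^2$ estimate gives
\begin{equation}\label{bmo}
|Y_r|^2+E\Big[\int_r^T|\Xi_l|^2\dd l\,\Big|\,\cF^t_r\Big]\leq C.
\end{equation}
Hence $E(\int_t^T|\Xi_r|^2\dd r)^2=2E\int_t^T|\Xi_r|^2\int_r^T|\Xi_l|^2\dd l\dd r\leq2C^2$. Let $\Delta$ be the uniform distance between the forward solutions started from $(x,i)$ and $(x',i)$. Then $E\Delta^2\leq C|x-x'|^2$. Stability of the BSDE and the Cauchy--Schwarz inequality give
\[
|J_t^u(x,i)-J_t^u(x',i)|^2\leq CE\Big[(1\wedge\Delta)^2\Big(1+\int_t^T|\Xi_r|^2\dd r\Big)\Big]\leq C|x-x'|.
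\]
Compactness follows from the Arzel\`a--Ascoli theorem. Continuity in $u$ follows from stability and dominated convergence.

The coefficients do not depend on time, so $\cK_t$ is also the attainable set at time $0$ for the horizon $T-t$. Use one control for two horizons $\tau<\tau'$. The solution $Y'$ for the longer horizon satisfies
\[
Y'_\tau-h(S_\tau)=E\Big[h(S_{\tau'})-h(S_\tau)+\int_\tau^{\tau'}g(S_r,u_r,\Xi'_r)\dd r\,\Big|\,\cF^0_\tau\Big].
\]
The $L^2$ norm of the right side is at most $C(1+|x|)(\tau'-\tau)^{1/2}$. Stability on $[0,\tau]$ and compactness prove the last assertion.
\end{proof}

For $t<s$, let $\cX_{t,s}$ be the set of $\cE^t_s$-measurable random elements of $\cK_s$. For $\xi\in\cX_{t,s}$, let $\cG^u_{t,s}\xi(\bx)$ be the initial value of the BSDE \eqref{bwd} on $[t,s]$ with terminal value $\xi(S_s)$. Freezing the observations up to time $s$ turns $u\in\cA_t$ into its \emph{continuation} $u^\omega\in\cA_s$.

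\begin{lem}\label{concat}
Let $t<s\leq T$ and $u\in\cA_t$.
\begin{enumerate}
\item The random function $\xi^u:=J_s^{u^\omega}$ belongs to $\cX_{t,s}$, and $Y_s=\xi^u(S_s)$ a.s. In particular $J_t^u=\cG^u_{t,s}\xi^u$.
\item For every $\xi\in\cX_{t,s}$ we have $\cG^u_{t,s}\xi\in\cK_t$.
\end{enumerate}
\end{lem}

\begin{proof}
Suppose first that $u=\sum_j1_{E_j}u^j$ after time $s$, where $(E_j)$ is a finite $\cE^t_s$-measurable partition and $u^j\in\cA_s$. The noise after $s$ is independent of $\cF^t_s$. By uniqueness, $Y_s=\sum_j1_{E_j}J_s^{u^j}(S_s)$; one checks this for a finitely valued state at time $s$ and passes to the limit.

Every control is a limit in measure of such controls $u_l$ that agree with it on $[t,s]$. By Fubini's theorem, $u_l^\omega\to u^\omega$ in measure for a.e.\ $\omega$, along a subsequence. Stability and Lemma \ref{est} give (1).

The first paragraph also proves (2) when $\xi$ takes finitely many values of the form $J_s^{u^j}$. Such elements approximate any $\xi$ almost surely. The corresponding functions $\cG^u_{t,s}\xi$ converge pointwise, and $\cK_t$ is compact.
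\end{proof}

\section{Dynamic programming for a Markov regime-switching forward-backward stochastic differential equation with jumps}\label{secdpp}

We first show that the support function $V(t,\cdot)$ determines $\cK_t$. We then derive a recursion for $V$ and a principle of optimality, and show that Assumption \ref{A2} cannot be weakened.

\subsection{A dynamic programming principle}

\begin{thm}[Convexity]\label{convex}
Under Assumptions \ref{A1} and \ref{A2}, the set $\cK_t$ is convex for every $t\leq T$.
\end{thm}

\begin{proof}
Since $\cK_T=\{h\}$, let $t<T$. Take $\varphi_0,\varphi_1\in\cK_t$ and $p\in(0,1)$. By Lemma \ref{est}, there are $\varphi_j^s\in\cK_s$ converging to $\varphi_j$ as $s\downarrow t$. By Assumption \ref{A2}, there is an event $E_s\in\cE^t_s$ of probability $p$. It can be defined through $B_s-B_t$, or through the first arrival time in a subset of $\cZ_o$ of large finite measure. Put $\xi^s=1_{E_s}\varphi_1^s+1_{E_s^c}\varphi_0^s$. For any control, \eqref{bmo} on $[t,s]$ gives
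\[
\big|\cG^u_{t,s}\xi^s(\bx)-E[\xi^s(S_s)]\big|\leq CE\int_t^s(1+|\Xi_r|)\dd r\leq C(s-t)^{1/2}.
\]
As $S_s\to\bx$ in probability, $\cG^u_{t,s}\xi^s$ converges pointwise to $p\varphi_1+(1-p)\varphi_0$. The limit lies in $\cK_t$ by Lemma \ref{concat}(2) and compactness.
\end{proof}

\begin{rem}
The performance functional of \cite{MP} contains a running profit, a bequest and a term $\psi(Y_0)$. If the first two satisfy Assumption \ref{A1}, they define a second component of \eqref{bwd}. For continuous $\psi$, the optimal value is then the maximum of $\psi(\varphi^1(\bx))+\varphi^2(\bx)$ over $\cK_0$. By Theorem \ref{convex} and the Hahn--Banach theorem, it is determined by $V(0,\cdot)$ with $m=2$.
\end{rem}

Fix $t<s\leq T$. Write $\mu=\lambda\rho$, with $\rho$ a finite positive measure and $\lambda:\mathbb{X}\to\R^m$ bounded. We work on $\mathbb{X}\times\Omega$, the first coordinate being the initial state, and write $E_\rho$ for integration against $\rho\otimes P$. Let $\cH$ be the Hilbert space of square integrable $\mathbb{H}$-valued processes on $[t,s]$ that are predictable for $\mathcal{B}(\mathbb{X})\otimes\cF^t$. For $a,\beta\in\cH$ and $u\in\cA_t$, define
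\begin{align}
A^\beta_r&:=\lambda+\int_t^r\beta^y_l\dd l+\int_t^r\beta^z_l\dd W_l+\int_t^r\!\int_{\cZ}\beta^k_l(\zeta)\,\widetilde N(\mathrm{d}l,\mathrm{d}\zeta),\notag\\
\mu_s^{u,\beta}(\varphi)&:=\int_{\mathbb{X}}E\big[A^\beta_s\cdot\varphi(S_s)\,\big|\,\cE^t_s\big]\dd\rho,\label{filter}\\
R(u,a,\beta)&:=E_\rho\int_t^s\big\{A^\beta_r\cdot g(S_r,u_r,a_r)-\langle\beta_r,a_r\rangle\big\}\dd r.\notag
\end{align}
Thus $\mu_s^{u,\beta}$ is an $\cE^t_s$-measurable random measure. Let $\theta$ be a bounded predictable process of linear maps $\mathbb{H}\to\R^m$. The linear equation $\beta_r=\theta_r^*A^\beta_{r-}$ has a unique solution $\beta^\theta\in\cH$, whose norm is controlled by the bound on $\theta$. We write $A^\theta$ and $\mu_s^{u,\theta}$ for the corresponding objects.

For $m=1$ we identify $\theta$ with an element of $\mathbb{H}$. Then
\[
\mathrm{d}A^\theta_r=A^\theta_{r-}\Big(\theta^y_r\dd r+\theta^z_r\dd W_r+\int_{\cZ}\theta^k_r(\zeta)\,\widetilde N(\mathrm{d}r,\mathrm{d}\zeta)\Big).
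\]
If $\lambda=1$ and $\theta^k\geq-1$, then $A^\theta\geq0$. In that case $\mu_s^{u,\theta}$ is the unnormalized filter of the model with discount rate $-\theta^y$, Brownian drift $\theta^z$ and jump intensity $(1+\theta^k)\nu$.

\begin{thm}[Dynamic programming principle]\label{dpp}
Let Assumptions \ref{A1} and \ref{A2} hold with $m=1$, and suppose that
\begin{equation}\label{comp}
\theta^k\geq-1\quad\nu\text{-a.e., for all }\theta\in\Theta.
\end{equation}
Then, for every finite positive measure $\mu$ \textup{(}with $\rho=\mu$, $\lambda=1$\textup{)} and all $t<s\leq T$,
\begin{equation}\label{eqdpp}
V(t,\mu)=\sup_{u\in\cA_t,\,a\in\cH}\ \min_{\theta}\Big\{E_\mu\int_t^sA^\theta_r\big(g(S_r,u_r,a_r)-\langle\theta_r,a_r\rangle\big)\dd r+E\big[V(s,\mu_s^{u,\theta})\big]\Big\},
\end{equation}
where $\theta$ ranges over the predictable $\Theta$-valued processes.
\end{thm}

Condition \eqref{comp} is the usual hypothesis of the comparison theorem for BSDEs with jumps \cite{QS}. If $g$ does not depend on $a$, one can take $\Theta=\{0\}$, and \eqref{eqdpp} is the classical principle. We deduce the theorem from a statement valid for all $m$.

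\begin{prop}\label{gen}
Let Assumptions \ref{A1} and \ref{A2} hold. Let $\cC\subset\cH$ be a bounded closed convex set containing $\beta^\theta$ for every predictable $\Theta$-valued $\theta$. Then
\[
V(t,\mu)=\sup_{u\in\cA_t,\,a\in\cH}\ \min_{\beta\in\cC}\big\{R(u,a,\beta)+E[V(s,\mu_s^{u,\beta})]\big\}.
\]
\end{prop}

\begin{proof}
Fix $u$ and $\xi\in\cX_{t,s}$, and let $\Xi$ be the solution on $[t,s]$ with terminal value $\xi(S_s)$. The It\^o formula for $A^\beta\cdot Y$ gives
\begin{equation}\label{ito}
\mu(\cG^u_{t,s}\xi)=R(u,\Xi,\beta)+E[\mu_s^{u,\beta}(\xi)]\qquad\text{for every }\beta\in\cH.
\end{equation}
Given $a\in\cH$, use \eqref{lin} to choose $\theta$ with $g(S,u,a)-g(S,u,\Xi)=\theta(a-\Xi)$. Then $R(u,a,\beta^\theta)=R(u,\Xi,\beta^\theta)$. Hence
\[
\min_{\beta\in\cC}\big\{R(u,a,\beta)+E[\mu_s^{u,\beta}(\xi)]\big\}\leq\mu(\cG^u_{t,s}\xi),
\]
with equality for $a=\Xi$ by \eqref{ito}. Lemma \ref{concat} now yields
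\[
V(t,\mu)=\sup_{u,\xi}\mu(\cG^u_{t,s}\xi)=\sup_{u,a}\ \sup_{\xi\in\cX_{t,s}}\ \min_{\beta\in\cC}\big\{R(u,a,\beta)+E[\mu_s^{u,\beta}(\xi)]\big\}.
\]

We use Fan's minimax theorem \cite{Fan}: supremum and minimum commute for a function that is concave on a convex set in one variable, and convex and lower semicontinuous on a compact convex set in the other. Here $\cX_{t,s}$ is convex by Theorem \ref{convex}, and $\cC$ is weakly compact. The expression in braces is affine in $\xi$, and affine and continuous in $\beta$. We may therefore exchange $\sup_\xi$ and $\min_\beta$. Finally, selecting $\xi$ from a countable dense subset of $\cK_s$ shows that
\begin{equation}\label{select}
\sup_{\xi\in\cX_{t,s}}E[\mu_s^{u,\beta}(\xi)]=E[V(s,\mu_s^{u,\beta})].
\end{equation}
This proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dpp}]
Let $\cC$ be the set of all $\beta^\theta$ with $\theta$ predictable and $\Theta$-valued. It is bounded. Since $\Theta$ is bounded, closed and convex, the cone $\{(l,l\theta):l\geq0,\ \theta\in\Theta\}$ is closed and convex. By \eqref{comp} we have $A^\theta\geq0$. Thus $\beta\in\cC$ if and only if $(A^\beta_{r-},\beta_r)$ lies in this cone almost everywhere. The map $\beta\mapsto(A^\beta_-,\beta)$ is affine and continuous in $L^2$. So $\cC$ is closed and convex, and Proposition \ref{gen} applies.
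\end{proof}

\subsection{A principle of optimality}

\begin{thm}[Principle of optimality]\label{bellman}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $g$ be Fr\'echet differentiable in $a$. Suppose that $\hat u$ attains $V(t,\mu)$, with solution $(\hat S,\hat\Xi)$, and put $\hat\theta_r=\partial_ag(\hat S_{r-},\hat u_r,\hat\Xi_r)$. Then, for every $s\in(t,T]$ and a.e.\ $\omega$, the continuation $\hat u^\omega$ attains $V(s,\mu_s^{\hat u,\hat\theta}(\omega))$.
\end{thm}

For $m=1$, the weight $A^{\hat\theta}$ is the forward adjoint process of \cite[Section 3]{MP} for the criterion $Y_0$.

\begin{proof}
Write $\hat\mu=\mu_s^{\hat u,\hat\theta}$ and $\hat\xi=\xi^{\hat u}$. Let $\xi\in\cX_{t,s}$ and $0<\varepsilon<1$. By Theorem \ref{convex}, $\xi^\varepsilon=\hat\xi+\varepsilon(\xi-\hat\xi)$ belongs to $\cX_{t,s}$. Let $\Xi^\varepsilon$ be the corresponding solution on $[t,s]$ under $\hat u$. By Lemma \ref{concat} and optimality, $\mu(\cG^{\hat u}_{t,s}\xi^\varepsilon)\leq\mu(\cG^{\hat u}_{t,s}\hat\xi)$. Applying \eqref{ito} with $\beta=\beta^{\hat\theta}$ to both sides gives
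\[
0\geq\varepsilon E[\hat\mu(\xi-\hat\xi)]+E_\rho\int_t^sA^{\hat\theta}_r\cdot\big\{g(\hat S_r,\hat u_r,\Xi^\varepsilon_r)-g(\hat S_r,\hat u_r,\hat\Xi_r)-\hat\theta_r(\Xi_r^\varepsilon-\hat\Xi_r)\big\}\dd r.
\]
We have $\|\Xi^\varepsilon-\hat\Xi\|_{\cH}\leq C\varepsilon$. The term in braces is at most $\kappa^\varepsilon_r|\Xi^\varepsilon_r-\hat\Xi_r|$ in norm, where $\kappa^\varepsilon$ is uniformly bounded and tends to $0$ in measure. By the Cauchy--Schwarz inequality and dominated convergence, the integral is $o(\varepsilon)$. Hence $E[\hat\mu(\xi)]\leq E[\hat\mu(\hat\xi)]$ for every $\xi$.

By \eqref{select}, $E[V(s,\hat\mu)]\leq E[\hat\mu(\hat\xi)]$. Since $\hat\mu(\hat\xi)\leq V(s,\hat\mu)$ pointwise, equality holds almost surely.
\end{proof}

\subsection{Necessity of the condition on the observation}

\begin{thm}\label{sharp}
Suppose that $d=0$ and $\nu(\cZ_o)<\infty$. Then \eqref{eqdpp} fails for some model with $m=1$ satisfying Assumption \ref{A1} and \eqref{comp}, whose generator is concave in $a$.
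\end{thm}

\begin{proof}
Let $T=2$ and $U=[0,1]$. Choose nonnegative Lipschitz functions $\chi_1,\chi_2$ of integral one, supported in $[0,1]$ and $[1,2]$ respectively. Let $X=(X^1,X^2,X^3)$ solve
\[
\mathrm{d}X^1=\mathrm{d}r,\qquad\mathrm{d}X^2=\chi_2(X^1)u\dd r,\qquad\mathrm{d}X^3=0.
\]
No coefficient depends on $\alpha$, which we omit. Take $\mu=\delta_{(0,0,1)}+\delta_{(0,0,2)}$ and
\[
g=\chi_1(x^1)\min(y,1-y)-\int_{\cZ_o}k\dd\nu.
\]
Condition \eqref{comp} holds with $\theta^k=-1_{\cZ_o}$. Given a Lipschitz curve $\ell=(\ell_1,\ell_2):[0,1]\to\R^2$, let $h$ be bounded and Lipschitz with $h(x^1,x^2,j)=\ell_j(x^2)$ for $x^2\in[0,1]$ and $j=1,2$. We use two curves. The first is the broken line from $(1,0)$ through $(0,0)$ to $(0,1)$. The second is the whole boundary of the triangle with these vertices.

For a given initial state, $Y$ is adapted to the observations. Before the first observed jump, $u$ and $Y$ are therefore deterministic, and the last term of $g$ cancels the compensator in \eqref{bwd}. With positive probability no jump is observed. It follows that $J_t^u$ is found by solving $\dot y=-\chi_1\min(y,1-y)$ backwards along a deterministic control.

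Every filter $\mu_1^{u,\theta}$ has the form $\pi_1\delta_{(1,0,1)}+\pi_2\delta_{(1,0,2)}$ with $\pi_1,\pi_2\geq0$. On such a measure, $V(1,\cdot)=\max(\pi_1,\pi_2)$ for both curves. So the right side of \eqref{eqdpp}, with $t=0$ and $s=1$, is the same for both.

Let $\Psi$ be the time-one map of $\dot y=\min(y,1-y)$. It is increasing, fixes $0$ and $1$, and satisfies $\Psi(\frac12)>\frac12$. Now $V(0,\mu)$ is the maximum of $\Psi(\ell_1)+\Psi(\ell_2)$ along the curve. This equals $1$ for the first curve and is at least $2\Psi(\frac12)>1$ for the second.
\end{proof}

\begin{rem}\label{noise}
Take the first curve with $\cZ_o=\emptyset$, and let the controller observe a Brownian motion that enters no coefficient. By Theorem \ref{convex} and Lemma \ref{concat}(2), the value rises from $1$ to at least $2\Psi(\frac12)$. The signal says nothing about the hidden coordinate. Any control that is updated at fixed times as a function of the Bayesian filter is therefore deterministic, and earns at most $1$.
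\end{rem}

\section{A viscosity solution approach}\label{secvisc}

In this section only the regime is hidden. Let $m=1$, $d\geq1$, $d'=0$ and $\cZ_o=\emptyset$, and let $\cZ$ consist of the pairs $(i,j)$. Suppose that
\begin{equation}\label{obsX}
\mathrm{d}X_r=b(X_r,u_r)\dd r+\sigma(X_r,u_r)\dd B_r.
\end{equation}
The regime may affect the physical drift of $B$, and so of $X$, as in Remark \ref{girs}. For $y\in\R^D$ and $z\in\R^{D\times d}$, put $k^i(y)(l,j)=1_{\{l=i\}}(y_j-y_i)$ and
\[
f_i(x,u,y,z)=g\big(x,i,u,y_i,z_i,k^i(y)\big)+\sum_{j\neq i}\lambda_{ij}(y_j-y_i).
\]
Write $h(x)=(h(x,i))_i$ and consider, in the filtration of $B$, the system
\begin{equation}\label{sys}
\mathrm{d}\mathbf{Y}_r=-f(X_r,u_r,\mathbf{Y}_r,\mathbf{Z}_r)\dd r+\mathbf{Z}_r\dd B_r,\qquad\mathbf{Y}_T=h(X_T).
\end{equation}
By the It\^o formula, $Y_r=\mathbf{Y}_r^{\alpha_r}$ solves \eqref{bwd}. Hence $J_t^u(x,i)=\mathbf{Y}^i_t$, and $V(t,\sum_i\pi_i\delta_{(x,i)})$ equals
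\begin{equation}\label{smallv}
v(t,x,\pi):=\sup_{u\in\cA_t}\pi\cdot\mathbf{Y}^{t,x,u}_t.
\end{equation}

From now on \eqref{obsX}--\eqref{sys} is an arbitrary $\R^m$-valued system satisfying Assumption \ref{A1}, and $\pi$ ranges over $\R^m$. It is itself a case of Section \ref{frame}, with one regime and no hidden noise. Accordingly $\mathbb{H}=\R^m\times\R^{m\times d}$, and $\Theta$ denotes a set satisfying \eqref{lin} for $f$. Condition \eqref{comp} is not needed.

Write $w=(x,\pi)$. For $p=(p_x,p_\pi)\in\R^{n+m}$, a symmetric matrix $M$ of order $n+m$, and $a,\beta\in\mathbb{H}$, define
\begin{align}
G(w,p,M;u,a,\beta)&:=b(x,u)\cdot p_x+\beta^y\cdot p_\pi+\tfrac12\tr(\Sigma^\top M\Sigma)+\pi\cdot f(x,u,a)-\langle\beta,a\rangle,\notag\\
H(w,p,M)&:=\sup_{u\in U,\,a\in\mathbb{H}}\ \min_{\beta\in\Theta^*\pi}G(w,p,M;u,a,\beta),\label{ham}
\end{align}
where $\Sigma=\binom{\sigma(x,u)}{\beta^z}$ and $\Theta^*\pi=\{\theta^*\pi:\theta\in\Theta\}$. The next lemma shows that $H$ does not depend on $\Theta$ when it acts on functions convex in $\pi$.

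\begin{lem}\label{hamlem}
The function $H$ is locally bounded and lower semicontinuous, and
\begin{equation}\label{hlip}
|H(w,p,M)-H(w,p',M')|\leq C(1+|w|)|p-p'|+C(1+|w|^2)|M-M'|.
\end{equation}
Its restriction to $\{M_{\pi\pi}\geq0\}$ is continuous. On that set, the minimum in \eqref{ham} can be replaced by the infimum over all $\beta\in\mathbb{H}$, and
\begin{equation}\label{intr}
\begin{split}
H(w,p,M)=\sup_{u\in U,\,\eta\in\R^{m\times d}}\Big\{&b\cdot p_x+\tfrac12\tr(\sigma^\top M_{xx}\sigma)-\tfrac12\tr(\eta^\top M_{\pi\pi}\eta)\\
&+\pi\cdot f\big(x,u,p_\pi,M_{\pi x}\sigma+M_{\pi\pi}\eta\big)\Big\}.
\end{split}
\end{equation}
\end{lem}

\begin{proof}
Taking $a=0$ bounds $H$ locally from below. Taking $\beta=\theta^*\pi$ with $f(x,u,a)-f(x,u,0)=\theta a$ bounds it locally from above. The function $H$ is a supremum of continuous functions. Estimate \eqref{hlip} holds because $|\beta|\leq C|\pi|$ on $\Theta^*\pi$.

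Let $M_{\pi\pi}\geq0$ and fix $u$. Put
\[
F(a)=\pi\cdot f(x,u,a),\quad Q(\eta)=\tfrac12\tr(\eta^\top M_{\pi\pi}\eta),\quad a_\eta=(p_\pi,M_{\pi x}\sigma+M_{\pi\pi}\eta).
\]
Apart from the first two terms of \eqref{intr}, $G$ equals
\[
F(a)+\langle\beta,a_0-a\rangle+Q(\beta^z)=\sup_\eta\big\{F(a)+\langle\beta,a_\eta-a\rangle-Q(\eta)\big\}.
\]
For $a=a_\eta$, this is at least $F(a_\eta)-Q(\eta)$, whatever $\beta\in\mathbb{H}$. Conversely, \eqref{lin} gives $F(a)+\min_{\beta\in\Theta^*\pi}\langle\beta,a_\eta-a\rangle\leq F(a_\eta)$. By the minimax theorem, the minimum of the displayed expression over $\Theta^*\pi$ is therefore at most $\sup_\eta\{F(a_\eta)-Q(\eta)\}$. This proves both formulas.

Finally, in \eqref{intr} we may replace $M_{\pi\pi}\eta$ by $M_{\pi\pi}^{1/2}\eta$ and $Q(\eta)$ by $\frac12|\eta|^2$. As $f$ has linear growth, the supremum can then be restricted, locally uniformly, to a compact set. Continuity follows.
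\end{proof}

Our nonlinear Mortensen equation is
\begin{equation}\label{pde}
\partial_tv+H(w,Dv,D^2v)=0\quad\text{on }(0,T)\times\R^{n+m},\qquad v(T,x,\pi)=\pi\cdot h(x).
\end{equation}
A continuous function $v$ is a viscosity subsolution if $\partial_t\phi+H(w,D\phi,D^2\phi)\geq0$ at every local maximum of $v-\phi$ with $\phi$ smooth. It is a supersolution if the reverse inequality holds at local minima.

\begin{thm}\label{hjb}
Let \eqref{obsX}--\eqref{sys} satisfy Assumption \ref{A1}, with $d\geq1$. Then the function $v$ of \eqref{smallv} is the unique viscosity solution of \eqref{pde} among the continuous functions on $[0,T]\times\R^{n+m}$ that are convex in $\pi$ and bounded in absolute value by a multiple of $1+|\pi|$. Moreover,
\[
\overline{\{\mathbf{Y}^{t,x,u}_t:u\in\cA_t\}}=\{y\in\R^m:\pi\cdot y\leq v(t,x,\pi)\text{ for all }\pi\in\R^m\}.
\]
\end{thm}

\begin{proof}
By Lemma \ref{est}, $v$ belongs to the stated class. The last assertion follows from Theorem \ref{convex}.

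\emph{Step 1: $v$ is a supersolution.} Let $v-\phi$ have a local minimum equal to $0$ at $(t,w)$. Since $v\geq-C|\pi|$, we may modify $\phi$ away from $(t,w)$ so that $\phi\leq v$ everywhere and its derivatives of orders one to three are bounded. Let $s=t+\varepsilon$. We use Proposition \ref{gen} with $\rho=\delta_x$, $\lambda=\pi$ and
\[
\cC=\Big\{\beta\in\cH:E\int_t^s\dist(\beta_r,\Theta^*\pi)^2\dd r\leq C_0\varepsilon^2\Big\}.
\]
This set is bounded, closed and convex. We have $\dist(\beta^\theta_r,\Theta^*\pi)\leq C|A^\theta_r-\pi|$ and $E|A_r^\theta-\pi|^2\leq C\varepsilon$. So $\cC$ contains every $\beta^\theta$, for a constant $C_0$ independent of $\varepsilon$.

Here $\mu_s^{u,\beta}=A_s^\beta\delta_{X_s}$. For constant $u$ and $a$, the proposition provides $\beta\in\cC$ such that
\[
\phi(t,w)=v(t,w)\geq R(u,a,\beta)+E[\phi(s,X_s,A_s^\beta)].
\]
By the It\^o formula,
\[
0\geq E\int_t^s\big\{\partial_t\phi+G\big((X_r,A_r^\beta),D\phi,D^2\phi;u,a,\beta_r\big)\big\}\dd r,
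\]
with derivatives evaluated at $(r,X_r,A_r^\beta)$. Replace $\beta_r$ in the last argument by its projection on $\Theta^*\pi$. By the definition of $\cC$, the error is $O(\varepsilon^{3/2})$. Then replace $(r,X_r,A_r^\beta)$ by $(t,w)$. Since $E|(X_r,A_r^\beta)-w|^2\leq C\varepsilon$ and $X$ has bounded fourth moments, the error is again $O(\varepsilon^{3/2})$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $\partial_t\phi+\min_{\beta\in\Theta^*\pi}G\leq0$ at $(t,w)$. Now take the supremum over $(u,a)$.

\emph{Step 2: $v$ is a subsolution.} Let $v-\phi$ have a local maximum equal to $0$ at $(t,w)$, and suppose that $\partial_t\phi+H=-3\kappa<0$ there. Let $\bar\beta(u,a)$ be a Borel minimizer in \eqref{ham} at this point. Put $\beta(u,a)=\bar\beta(u,a)+\delta a/|a|$, with $0/0=0$. For small $\delta>0$,
\[
\partial_t\phi+G\big(w,D\phi,D^2\phi;u,a,\beta(u,a)\big)\leq-2\kappa-\delta|a|\qquad\text{for all }(u,a).
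\]
The function $\beta$ is bounded. Moving $(t,w)$ by a distance $\epsilon\leq1$, with $\beta$ unchanged, therefore alters the left side by at most $C\epsilon(1+|a|)$. So there is a closed ball $O\subset(0,T)\times\R^{n+m}$ around $(t,w)$ on which $v\leq\phi$ and the left side is at most $-\kappa$ for all $(u,a)$.

Take any $u\in\cA_t$. Put $\beta_r=\beta(u_r,\mathbf{Y}_r,\mathbf{Z}_r)$ and $A=A^\beta$, with $A_t=\pi$. Let $\tau$ be the exit time of $(r,X_r,A_r)$ from the interior of $O$. The drift of $\phi(r,X_r,A_r)-A_r\cdot\mathbf{Y}_r$ is
\[
\partial_t\phi+G\big((X_r,A_r),D\phi,D^2\phi;u_r,(\mathbf{Y}_r,\mathbf{Z}_r),\beta_r\big),
\]
which is at most $-\kappa$ before $\tau$. By Lemma \ref{concat}(1) and continuity, almost surely $A_r\cdot\mathbf{Y}_r\leq v(r,X_r,A_r)$ for all $r$. Hence
\[
0\leq E[\phi(\tau,X_\tau,A_\tau)-A_\tau\cdot\mathbf{Y}_\tau]\leq v(t,w)-\pi\cdot\mathbf{Y}_t-\kappa E[\tau-t].
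\]
The coefficients of $(X,A)$ are bounded before $\tau$, uniformly in $u$. So $E[\tau-t]$ has a positive lower bound independent of $u$. This contradicts \eqref{smallv}.

\emph{Step 3: comparison.} Let $v_1$ be a subsolution and $v_2$ a supersolution in the stated class, with the same terminal value. Put
\[
v_2^\delta=v_2+\delta e^{-Lt}(1+|w|^2)+\delta/t.
\]
By \eqref{hlip}, for large $L$ this function satisfies $\partial_tv_2^\delta+H\leq-\delta/T^2$ in the viscosity sense. Suppose that $\sup(v_1-v_2^\delta)>0$, and let $(t,w,w')$ maximize
\[
v_1(t,w)-v_2^\delta(t,w')-\frac{|w-w'|^2}{2\varepsilon}.
\]
As $\varepsilon\to0$, these points stay in a compact subset of $(0,T)\times\R^{2(n+m)}$, and $|w-w'|^2/\varepsilon\to0$.

Let $p=(w-w')/\varepsilon$. The parabolic theorem of sums \cite[Theorem 8.3]{CIL} applies because $H$ is locally bounded. It gives $(q,p,M)$ in the closed superjet of $v_1$ at $(t,w)$, and $(q,p,M')$ in the closed subjet of $v_2^\delta$ at $(t,w')$, such that
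\begin{equation}\label{ishii}
\tr(\Sigma^\top M\Sigma)-\tr(\Sigma'^\top M'\Sigma')\leq\frac3\varepsilon|\Sigma-\Sigma'|^2\qquad\text{for all }\Sigma,\Sigma'.
\end{equation}
Since $v_1$ is convex in $\pi$, all its superjets have a nonnegative $\pi\pi$ block. Thus $M_{\pi\pi}\geq0$, and $M'_{\pi\pi}\geq0$ by \eqref{ishii}. The continuity and lower semicontinuity in Lemma \ref{hamlem} let us pass to the closed jets. We obtain
\begin{equation}\label{gap}
\delta/T^2\leq H(w,p,M)-H(w',p,M').
\end{equation}

On the compact set in question, $|\pi\cdot f(x,u,a)-\pi'\cdot f(x',u,a)|\leq C_1|w-w'|(1+|a|)$. Given $u$, $a$ and $\beta'\in\mathbb{H}$, put $\beta=\beta'+C_1|w-w'|\,a/|a|$. The term $-\langle\beta-\beta',a\rangle$ cancels the unbounded part of the last estimate. With \eqref{ishii}, this gives
\[
G(w,p,M;u,a,\beta)-G(w',p,M';u,a,\beta')\leq C\Big(\frac{|w-w'|^2}{\varepsilon}+|w-w'|\Big).
\]
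By Lemma \ref{hamlem}, both Hamiltonians in \eqref{gap} can be computed with unconstrained $\beta$. Their difference therefore obeys the same bound, which contradicts \eqref{gap} for small $\varepsilon$. Thus $v_1\leq v_2^\delta$. Letting $\delta\to0$ gives $v_1\leq v_2$, and uniqueness follows.
\end{proof}

\section{Applications}\label{secapp}

A normalized Duffie--Epstein aggregator does not depend on $z$. With observation drift $c_i\in\R^d$ in regime $i$, the system \eqref{sys} then has $m=D$ and
\begin{equation}\label{semi}
f_i(x,u,y,z)=F_i(x,u,y)+c_i\cdot z_i.
\end{equation}
Take for $\Theta$ the maps $(y,z)\mapsto Py+(c_i\cdot z_i)_i$, with $P$ in a large ball. In \eqref{ham} we then have $\beta^z_i=\pi_ic_i$, and the terms in $a^z$ cancel. By \eqref{lin}, the supremum over $a^y$ is attained at $p_\pi$. Hence, for all $M$,
\begin{equation}\label{semiH}
H=\max_{u\in U}\Big\{b\cdot p_x+\tfrac12\tr(\Sigma^\top M\Sigma)+\pi\cdot F(x,u,p_\pi)\Big\},\qquad\beta^z_i=\pi_ic_i.
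\end{equation}

\begin{appli}
Consider a stock with constant volatility $\sigma>0$ and appreciation rate $\sigma c_i$ in the hidden regime $i$. The interest rate is zero. An investor observes the price and holds an amount $u$ of the stock, chosen in a compact set $U\subset\R$. Her wealth satisfies $\mathrm{d}X=\sigma u\dd B$ under the reference measure. As in \cite[Section 5]{MP}, her aggregator $g_i(y)$ depends on the regime. Let each $g_i$ be Lipschitz, and let her terminal utility $h$ be bounded and Lipschitz. By Theorem \ref{hjb} and \eqref{semiH}, her maximal utility is the unique solution, in the class of that theorem, of
\begin{align*}
\partial_tv&+\max_{u\in U}\Big\{\tfrac12\sigma^2u^2v_{xx}+\sigma u\sum_ic_i\pi_iv_{x\pi_i}\Big\}+\tfrac12\sum_{i,j}c_ic_j\pi_i\pi_jv_{\pi_i\pi_j}\\
&+\sum_i\pi_i\Big\{\sum_{j\neq i}\lambda_{ij}(v_{\pi_j}-v_{\pi_i})+g_i(v_{\pi_i})\Big\}=0,\qquad v(T,x,\pi)=\sum_i\pi_ih(x,i).
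\end{align*}
Neither $g_i$ nor $h$ has to be concave. The equation is Mortensen's with the additional term $\sum_i\pi_ig_i(v_{\pi_i})$.
\end{appli}

\begin{appli}
We now control the hidden chain itself, with no process $X$. Continuous transition rates $\lambda_{ij}(u)\geq0$ and an aggregator $g_i(u,y)$ lead to \eqref{semi} with
\[
F_i(u,y)=\sum_{j\neq i}\lambda_{ij}(u)(y_j-y_i)+g_i(u,y_i).
\]
In this case the optimal control can be read from the equation.
\end{appli}

\begin{thm}[Separation theorem]\label{sep}
Let $n=0$, $D\geq2$, and let $f$ have the form \eqref{semi} with $c_1,\dots,c_D$ affinely independent. Suppose that $F$ and $\partial_yF$ are continuous, that $\partial_yF$ is bounded, and that $\partial_{y_j}F_i\geq0$ for $i\neq j$. Then $v\in C^{1,2}([0,T)\times(0,\infty)^D)$.

Let $\hat u(t,\pi)$ be a Borel maximizer of $\pi\cdot F(u,\nabla v(t,\pi))$ over $U$ that is homogeneous of degree zero in $\pi$. For every $\pi(0)\in(0,\infty)^D$, the equation
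\begin{equation}\label{loop}
\mathrm{d}\pi_i=\sum_j\pi_j\,\partial_{y_i}F_j\big(\hat u(t,\pi),\nabla v(t,\pi)\big)\dd t+\pi_i\,c_i\cdot\mathrm{d}B,\qquad i=1,\dots,D,
\end{equation}
has a unique strong solution in $(0,\infty)^D$ on $[0,T)$. The control $\hat u(t,\pi(t))$ attains $v(0,\pi(0))$, and its utility vector is $\mathbf{Y}_t=\nabla v(t,\pi(t))$.
\end{thm}

If $g_i$ does not depend on $y$, then \eqref{loop} is the Zakai equation of the hidden chain. In general, the weight of regime $i$ also grows at the rate $\partial_yg_i(\hat u,v_{\pi_i})$.

\begin{proof}
By time homogeneity we may regard $v$ as defined for all $t\leq T$. By Theorem \ref{hjb} and \eqref{semiH}, it is a viscosity solution of
\begin{equation}\label{won}
\partial_tv+\tfrac12\sum_{i,j}(c_i\cdot c_j)\pi_i\pi_jv_{\pi_i\pi_j}+\max_{u\in U}\pi\cdot F(u,\nabla v)=0.
\end{equation}
By homogeneity in $\pi$, write $v=\pi_D\psi(t,q)$ with $q_i=\log(\pi_i/\pi_D)$ for $i<D$. Then $\psi$ is a viscosity solution of
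\[
\partial_t\psi+\tfrac12\sum_{i,j<D}(c_i-c_D)\cdot(c_j-c_D)\,\psi_{q_iq_j}+\Phi(q,\psi,\nabla\psi)=0,
\]
with $\Phi$ locally Lipschitz. The coefficient matrix is constant, and it is positive definite by affine independence.

Since $v$ is Lipschitz in $\pi$, the last term is locally bounded on the jets of $\psi$. The interior estimate for the heat equation with bounded right side, in its viscosity form \cite{Wa}, shows that $\psi$ and $\nabla\psi$ are locally H\"older. The last term is then locally H\"older, and Schauder theory \cite{LSU} gives $\psi\in C^{1,2}$. That term is now locally Lipschitz in $q$. The interior $L^p$ estimates \cite{LSU}, applied to difference quotients, give $\nabla\psi\in W^{1,2}_{p,\mathrm{loc}}$ for all $p<\infty$. Thus $y:=\nabla v$ is a function of $(t,q)$ of class $W^{1,2}_{p,\mathrm{loc}}$. In particular $\hat u$ can be chosen as stated.

Under \eqref{loop}, the process $q$ solves a closed equation with locally bounded Borel drift and nondegenerate additive noise $((c_i-c_D)\cdot B)_{i<D}$. For bounded Borel drifts, such an equation has a pathwise unique strong solution \cite{Ve}. By localization, the same holds here up to an explosion time, and $\pi_D$ is recovered from a linear equation. Up to that time $\pi$ solves a linear system with bounded coefficients, so it stays bounded almost surely. The off-diagonal drift coefficients are nonnegative, so $\pi_i(t)\geq\pi_i(0)\exp(c_i\cdot B_t-Ct)$. Hence $q$ does not explode.

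The maximum in \eqref{won} is locally Lipschitz in $\pi$. At each point it is touched from below by the $C^1$ function obtained by freezing $u$ at $\hat u$. The two therefore have the same gradient almost everywhere. Differentiating \eqref{won} in $\pi_k$ and using $\partial_ky_i=\partial_iy_k$, we get, almost everywhere,
\[
\partial_ty_k+\tfrac12\sum_{i,j}(c_i\cdot c_j)\pi_i\pi_j\partial_{ij}y_k+\sum_{i,j}\pi_j\,\partial_{y_i}F_j(\hat u,y)\,\partial_iy_k+F_k(\hat u,y)+c_k\cdot z_k=0,
\]
where $z_k=\sum_j\pi_j(\partial_jy_k)c_j$.

The It\^o formula holds for $W^{1,2}_{p,\mathrm{loc}}$ functions of the nondegenerate process $q$ when $p$ is large \cite[Section 2.10]{Kr}. It shows that $(y,z)(t,\pi(t))$ satisfies the dynamics \eqref{sys} on $[0,T)$ under the control $\hat u(t,\pi(t))$. As the gradient of a support function, $y(t,\pi)$ lies in $\cK_t$. By Lemma \ref{est}, it is bounded and tends to $h$ uniformly as $t\uparrow T$. The It\^o formula for $|y|^2$ then shows that $z$ is square integrable. So $(y,z)(t,\pi(t))$ is the solution of \eqref{sys}. Euler's identity gives $\pi(0)\cdot\mathbf{Y}_0=v(0,\pi(0))$, which is optimality.
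\end{proof}

\end{document}
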